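# Kernel splitting beyond the Nyquist rate: the Laplace kernel on interlaced lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ewald methods and the dual-space multilevel kernel-splitting (DMK) framework use $O(\log^d(1/\epsilon))$ far-field unknowns per cutoff volume at precision $\epsilon$. For the Laplace kernel, the fast multipole method uses $O(\log^{d-1}(1/\epsilon))$. We determine how much translation symmetry a splitting of the free-space Laplace kernel in $\mathbb R^d$, $d\ge2$, can keep while attaining the smaller count. Full translation invariance forces the larger count. Invariance under a fine lattice, which is all that the FFT requires, does not. On $d$ interlaced copies of a lattice, under Diophantine conditions that hold for almost every lattice and shift, we construct a particle-mesh splitting whose windows and residual decay like $\exp(-\kappa(r/h)^{d/(d-1)})$, where $h$ is the mesh spacing. Both the power $d/(d-1)$ and the number of copies are optimal. For every lattice and every number $m$ of copies, we also find the supremum of the attainable exponential rates. In three dimensions it is the radius of the smallest circle through $m+1$ points of the reciprocal lattice. The results are asymptotic, and the constants have not been optimized.

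## 1. Introduction

Let $K$ be the fundamental solution of $-\Delta$ in $\mathbb R^d$, so that $K(x)=1/(4\pi|x|)$ in three dimensions. Fast algorithms for the sums

$$u_i=\sum_{j\ne i}K(x_i-x_j)\,\omega_j,\qquad i=1,\dots,N,$$

rest on a splitting

$$K(x-y)=M(x,y)+R(x,y).$$

The residual $R$ is smaller than $\epsilon$ beyond a cutoff $r_c$, and the far-field kernel $M$ has low rank on regions of size $r_c$. We write $p=\log(1/\epsilon)$.

There are two standard choices of $M$. In the fast multipole method (FMM) [1, 2], the rank is $O(p^{d-1})$, but $M$ depends on the boxes that contain $x$ and $y$. In Ewald methods [3, 4] and in the DMK framework of Jiang and Greengard [5], $M$ is a convolution that the Fourier transform diagonalizes, but the rank is $O(p^d)$. The authors of [5] note the increase in rank and accept it in exchange for simple, diagonal translations. We ask whether this exchange is forced. *How much translation symmetry can a splitting have at the rank of the FMM?*

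The most efficient known Fourier splittings use the prolate spheroidal wave function proposed for this purpose in [5] and developed in [6, 7, 8]. On a cubic mesh of spacing $h$, their error is roughly $e^{-\pi r_c/h}$. We call $\pi/h$ the Nyquist rate. Among radial Coulomb splittings with a given cutoff and bandwidth, the prolate splitting minimizes the relative truncation error of the force [8, Lemma 3.2]. Averaging over two interlaced meshes is known to allow a constant-factor increase in $h$ [9, 10]. All of these methods have $h$ of the order $r_c/p$.

Our results, all for the free-space Laplace kernel with $d\ge2$, are as follows.

1. For a fixed splitting with $m$ unknowns per lattice cell, the supremum of the possible exponential decay rates of $R$ is an explicit geometric quantity $\rho_m$ (Theorem 3.1). For $d=3$ it is the least radius of a circle through $m+1$ reciprocal lattice points. The case $m=1$ is the Nyquist rate.
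2. For a Diophantine lattice and shift, $d$ interlaced copies give windows and a residual of size $\exp(-\kappa(r/h)^{d/(d-1)})$ (Theorem 4.2). In three dimensions one may therefore take $h\asymp r_c/p^{2/3}$. The number of mesh points per cutoff volume and the size of the stencil both fall from $O(p^3)$ to $O(p^2)$. Fewer than $d$ copies give only exponential decay, and no number of copies gives a higher power of $r$.
3. With cutoff one, the least far-field rank of a splitting invariant under a Diophantine lattice of spacing $h$ is of the order $\max\{p^{d-1},\min\{h^{-d},p^d\}\}$. Under all translations it is of the order $p^d$ (Theorem 5.1).
4. The splitting in item 2 has a telescoping multilevel form with localized difference kernels. For a sufficiently large fixed refinement ratio, its interpolation operators are bounded independently of the depth (Theorem 6.1).

We do not smooth $K$. We sample it on the mesh and use windows that reproduce harmonic functions. Sampling followed by a local correction is the structure of multilevel multi-integration [11] and of the precorrected FFT [12]. Choosing mesh charges to match the far field of a source goes back at least to [12, 13].

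The closest precedent for the decay is planar. Lagrange interpolation of holomorphic functions on a lattice, based on the Weierstrass sigma function, has weights with Gaussian decay [14, 15]. Fornberg exploited this in finite difference formulas [16]. Those formulas rely on products of holomorphic functions, and harmonic functions in $\mathbb R^3$ cannot be multiplied in this way. We work in Fourier space, where reproduction becomes an interpolation problem of Strang–Fix type [17] on a periodic family of complex cones. The union of these cones is a complex Fermi surface of the free Laplacian [18]. Its self-intersections are the only obstruction to exponential decay.

Section 2 reduces the construction of a splitting to this interpolation problem. Sections 3–6 prove items 1–4 in order, and section 7 discusses the limitations of the results.

## 2. Mathematical preliminaries and notation

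Throughout, $s=d/(d-1)$ and $B_r$ is the ball of radius $r$ about the origin. We let $\Lambda$ be a lattice of covolume $v$, with reciprocal lattice

$$\Gamma=\{G: G\cdot n\in2\pi\mathbb Z\text{ for all }n\in\Lambda\},\qquad \Gamma_H=\{G\in\Gamma:|G|\le H\}.$$

For $\theta=\xi+i\eta\in\mathbb C^d$, we write $\theta^2=\sum\theta_j^2$, and $|\theta|$ is the Hermitian norm. The Fourier transform is $\hat f(\theta)=\int e^{-i\theta\cdot x}f(x)\,dx$. The positive constants $C,c$ depend only on fixed data and may change from line to line.

### 2.1. Mesh kernels

**Definition 2.1.** A *mesh kernel with $m$ channels* on $\Lambda$ is a function

$$M(x,y)=\sum_{j=0}^{m-1}\sum_{n\in\Lambda}a_j(x-n)\,b_j(y-n),\tag{2.1}$$

where $a_j,b_j$ are measurable, $a_j$ is bounded by a polynomial, and $|b_j(y)|\le C_k(1+|y|)^{-k}$ for every $k$. Its *residual* is $R(x,y)=K(x-y)-M(x,y)$.

In a particle-mesh method, $b_j$ spreads a charge to the mesh, and $a_j$ is the interpolated potential of a unit mesh charge. Our lower bounds hold for all kernels (2.1). Our constructions have the following special form.

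Call $\alpha\in\mathbb R^d$ *nonresonant* if $t_G:=e^{-iG\cdot\alpha}\ne1$ for all $G\in\Gamma\setminus\{0\}$. The *interlaced mesh* is the disjoint union

$$X=\bigcup_{j=0}^{m-1}(\Lambda+j\alpha).$$

Given rapidly decaying *windows* $\psi_0,\dots,\psi_{m-1}$, put $w_z(x)=\psi_j(x-z)$ for $z\in\Lambda+j\alpha$. Let $\mathcal K_h(u)=K(u)$ for $u\neq0$, and let $\mathcal K_h(0)$ be the value of $K$ at distance $h$. We take

$$M(x,y)=\sum_{z,z'\in X}w_z(x)\,\mathcal K_1(z-z')\,w_{z'}(y).\tag{2.2}$$

This is of the form (2.1) with $b_j(y)=\psi_j(y-j\alpha)$. Its middle factor is an $m\times m$ array of lattice convolutions.

### 2.2. Cones and rings

Put $q_G(\theta)=(\theta-G)^2$ and $V_G=\{q_G=0\}$. The plane wave $e^{ik\cdot x}$ is harmonic exactly when $k\in V_0$. Separating real and imaginary parts gives

$$\xi+i\eta\in V_G\iff (G-\xi)\cdot\eta=0\ \text{ and }\ |G-\xi|=|\eta|.\tag{2.3}$$

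**Definition 2.2.** A *ring* is a $(d-2)$-sphere lying in an affine hyperplane. It is a circle if $d=3$ and a pair of points if $d=2$. We denote by $\rho_m$ the infimum of the radii of rings that contain $m+1$ points of $\Gamma$, with $\rho_m=\infty$ if there is no such ring.

By (2.3), two or more cones share a point with $|\eta|=r$ if and only if their vertices lie on a ring of radius $r$.

### 2.3. From symbols to splittings

A *symbol* is a polynomial $\Psi(\theta;t)=\sum_{j<m}\Psi_j(\theta)t^j$ with coefficients holomorphic in $\theta$. We write $\|\Psi(\theta)\|=\sum_j|\Psi_j(\theta)|$. The symbol is *exact at $G$* if

$$\Psi(\theta;t_G)=\delta_{G,0}\quad\text{for all }\theta\in V_G\text{ in its domain}.$$

Exactness is preserved under multiplication by a holomorphic function that equals one on $V_0$.

**Lemma 2.3.** Suppose that $\Psi$ is holomorphic near the tube $|\eta|\le\rho$, is exact at every $G\in\Gamma$, and satisfies $\|\Psi(\xi+i\eta)\|\le Be^{-|\xi|}$ in the tube. Let $\psi_j$ be the real part of the inverse Fourier transform of $v\Psi_j$. Then

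$$|\psi_j(x)|+|\nabla\psi_j(x)|\le C(1+\rho)Be^{-\rho|x|},$$

and for every $k\in V_0$ with $|\operatorname{Im}k|<\rho$,

$$\sum_{z\in X}w_z(y)e^{ik\cdot z}=e^{ik\cdot y}.\tag{2.4}$$

*Proof.* Consider first the windows before real parts are taken. Shifting the Fourier integral to $\eta=\rho x/|x|$ gives the bound. Poisson summation applied to $\psi_j(x)e^{-ik\cdot x}$ gives

$$\sum_{z\in X}w_z(y)e^{ik\cdot(z-y)}=\sum_{G\in\Gamma}e^{iG\cdot y}\,\Psi(k+G;t_G)=1,$$

because $k+G\in V_G$. The admissible $k$ are preserved by $k\mapsto-\bar k$. Hence the conjugate windows, and so the real parts, also satisfy (2.4). ∎

The next lemma uses the plane-wave representation that underlies [2].

**Lemma 2.4.** Suppose that (2.4) holds for all $k\in V_0$ with $|\operatorname{Im}k|\le\rho$, and that

$$\Omega=\sup_x\sum_{z\in X}|w_z(x)|(1+|x-z|)e^{\rho|x-z|}<\infty .$$

Then the residual of (2.2) satisfies

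$$|R(x,y)|\le C\,\Omega^2e^{2\rho}\,re^{-\rho r},\qquad r=|x-y|\ge1,$$

where $C$ depends only on $X$ and on a positive lower bound for $\rho$.

*Proof.* Choose orthonormal coordinates $u=(u_1,u')$ in which $x-y=re_1$. For $u_1>0$ we have

$$K(u)=K(e_1)+\int_{\mathbb R^{d-1}}E_\zeta(u)\,d\zeta,\qquad 
E_\zeta(u)=\frac{e^{-|\zeta|u_1+i\zeta\cdot u'}-e^{-|\zeta|}}{2(2\pi)^{d-1}|\zeta|}.$$

The subtraction makes this valid for $d=2$ as well. Thus $K=f+g$ for $u_1>0$, where

$$g(u)=\int_{|\zeta|>\rho}\frac{e^{-|\zeta|u_1+i\zeta\cdot u'}}{2(2\pi)^{d-1}|\zeta|}\,d\zeta,\qquad 
f(u)=K(e_1)-g(e_1)+\int_{|\zeta|\le\rho}E_\zeta(u)\,d\zeta .$$

The function $f$ is defined on all of $\mathbb R^d$. For $u_1\ge1$ we have $|g(u)|\le Ce^{\rho(1-u_1)}$. For $|\zeta|\le\rho$, the mean value theorem gives

$$|E_\zeta(u)|\le C(1+|u|)\max\{1,e^{-\rho u_1}\}.$$

Also $|\mathcal K_1(u)|\le C(1+|u|)$ on $X-X$. Using the first bound for $u_1\ge1$ and the other two for $u_1<1$, we obtain

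$$|\mathcal K_1(u)-f(u)|\le Ce^{2\rho}(1+|u|)e^{-\rho u_1},\qquad u\in X-X.\tag{2.5}$$

Apply (2.4) with $k=0$ and $k=\pm(i|\zeta|,\zeta)$. By Fubini's theorem,

$$\sum_{z,z'}w_z(x)f(z-z')w_{z'}(y)=f(x-y).$$

For $u=z-z'$ we have $u_1\ge r-|x-z|-|y-z'|$ and $1+|u|\le(1+r)(1+|x-z|)(1+|y-z'|)$. So (2.5) gives the asserted bound for $M(x,y)-f(x-y)$. It also holds for $K(x-y)-f(x-y)=g(re_1)$, since $\Omega\ge1$. ∎

### 2.4. Two cutoff functions

For the lower bounds, fix $\beta\in C_c^\infty$ with $\sum_{n\in\Lambda}\beta(x-n)=1$, and fix $\phi\in C_c^\infty(B_3)$ with $\phi=1$ on $B_2$.

The harmonic polynomials of degree at most $\nu$ form a space of dimension at least $c\nu^{d-1}$. For any such polynomial $f$, the function $\Delta(\phi f)$ is supported in $2\le|x|\le3$. The inequalities of Chebyshev and Markov give

$$|\Delta(\phi f)|\le C^{\nu+1}\sup_{B_1}|f|.\tag{2.6}$$

## 3. Kernel splitting on an arbitrary lattice

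**Theorem 3.1.** Let $\Lambda$ be any lattice and let $m\ge1$.

(a) For every nonresonant $\alpha$ and every $0<\rho<\rho_m$, there are real windows with $|\psi_j(x)|\le Ce^{-\rho|x|}$ for which the residual of (2.2) satisfies

$$|R(x,y)|\le Ce^{-\rho|x-y|},\qquad|x-y|\ge1.\tag{3.1}$$

(b) If any mesh kernel with $m$ channels on $\Lambda$ satisfies (3.1), then $\rho\le\rho_m$.

**Remark 3.2.** For $\Lambda=h\mathbb Z^3$ we have $\rho_1=\pi/h$ and $\rho_2=\rho_3=\sqrt2\,\pi/h$. Every $\rho_m$ is finite, since $x_1^2+x_2^2=5^k$ has $4(k+1)$ integer solutions. Thus no fixed number of interlaced cubic meshes gives superexponential decay.

For every three-dimensional lattice, $\rho_4\ge2\rho_1$, because two of any five coplanar points of $\Gamma$ differ by an element of $2\Gamma$. Four copies therefore give at least the rate obtained by halving the spacing, which uses eight times as many points.

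### 3.1. A recursion for symbols

A *partition* on a finite set $T\subset\Gamma$ is a family of holomorphic functions $e_G$, $G\in T$, with $\sum e_G=1$ and $e_G=0$ on $V_G$.

Given partitions, we define a symbol $\Psi_A$ for finite $A\subset\Gamma$ with $|A|\ge m$ by an analogue of the Aitken–Neville scheme. If $|A|=m$, put

$$\Psi_A=\prod_{G\in A\setminus\{0\}}\frac{t-t_G}{1-t_G}\quad\text{if }0\in A,\qquad \Psi_A=0\quad\text{otherwise}.\tag{3.2}$$

If $|A|>m$, choose a partition on some $T\subset A$ and put

$$\Psi_A=\sum_{G\in T}e_G\,\Psi_{A\setminus\{G\}}.\tag{3.3}$$

By induction, $\Psi_A$ is exact at every $G'\in A$. Indeed, on $V_{G'}$ the term $G=G'$ vanishes if it is present. The remaining symbols are exact at $G'$, and their coefficients sum to one.

Partitions come from the following identities.

**Lemma 3.3.** Let $T\subset\Gamma$ be finite with $|T|\ge2$, and let $E$ be its affine hull.

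(i) If real numbers $c_G$ satisfy $\sum c_G=0$, $\sum c_GG=0$ and $\sigma:=\sum c_G|G|^2\ne0$, then $\sum c_Gq_G=\sigma$.

(ii) If there are no such numbers, then $T$ lies on a sphere with center $\xi_0\in E$ and radius $r_0>0$. Write $\theta-\xi_0=\theta_\parallel+\theta_\perp$, with components parallel and perpendicular to $E$. Let $\lambda_G$ be the barycentric coordinates of an affine basis $T'\subset T$ of $E$. Then

$$\sum_{G\in T'}\lambda_G\big(\xi_0+\tfrac12\theta_\parallel\big)\,q_G(\theta)=r_0^2+\theta_\perp^2.\tag{3.4}$$

*Proof.* Part (i) follows from $q_G=\theta^2-2G\cdot\theta+|G|^2$.

In case (ii), the function $|G|^2$ is annihilated by every affine dependence on $T$. It therefore agrees on $T$ with an affine function, which gives the sphere. Translate so that $\xi_0=0$. Then $q_G=\theta^2-2G\cdot\theta_\parallel+r_0^2$ is affine in $G$. The left side of (3.4) is the value of this expression at $G=\theta_\parallel/2$. ∎

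### 3.2. Construction of the windows

*Proof of Theorem 3.1(a).* Fix $\rho<\rho'<\rho''<\rho_m$ and work in the tube $|\eta|<\rho''$.

Every set $T$ of $m+1$ points carries a partition of polynomial growth. This is immediate in case (i) of Lemma 3.3, and in case (ii) when $E=\mathbb R^d$. In the remaining case $T$ lies on a ring of radius $r_0\ge\rho_m$. Then

$$\operatorname{Re}(r_0^2+\theta_\perp^2)\ge r_0^2-\rho''^2>0,$$

and we divide (3.4) by its right side.

Choose $H\ge4\rho''$ with $|\Gamma_H|\ge m$. The recursion gives a symbol $\Psi_{\Gamma_H}$ of polynomial growth that is exact on $\Gamma_H$.

For $|G|>H$, apply (3.4) to $T=\{0,G\}$. It shows that

$$f_G(\theta)=\Big(\frac34-\frac{\theta\cdot G}{2|G|^2}\Big)\frac{\theta^2}{|G|^2/4+\theta_\perp^2}$$

vanishes on $V_0$ and equals one on $V_G$. In the tube, the last denominator has real part at least $3|G|^2/16$, so $|f_G|\le C(1+|\theta|)^3|G|^{-2}$. The product $\prod_{|G|>H}(1-f_G^{\,d})$ therefore converges locally uniformly and is bounded by $\exp(C(1+|\theta|)^{3d})$. Put

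$$\Psi=e^{-(\theta^2)^{2d}}\,\Psi_{\Gamma_H}\prod_{|G|>H}(1-f_G^{\,d}).$$

This symbol is exact on all of $\Gamma$. In the tube, $\operatorname{Re}\,(\theta^2)^{2d}=|\xi|^{4d}+O((1+|\xi|)^{4d-1})$, so $\|\Psi\|\le Ce^{-|\xi|}$. Now apply Lemma 2.3 with $\rho'$ and Lemma 2.4 with $(\rho+\rho')/2$. ∎

### 3.3. The obstruction

Let $M$ be a mesh kernel satisfying (3.1) with $\rho>0$. For $u\in C_c^\infty$, define

$$\mathcal Su(y)=-\int\Delta u(x)M(x,y)\,dx=u(y)+\int\Delta u(x)R(x,y)\,dx.\tag{3.5}$$

Let $\mathcal B_\theta$ be the space of smooth functions with $U(x+n)=e^{i\theta\cdot n}U(x)$ for $n\in\Lambda$. For $|\operatorname{Im}\theta|<\rho$, the last expression in (3.5) defines $\mathcal S$ on $\mathcal B_\theta$.

**Lemma 3.4.** If $|\operatorname{Im}\theta|<\rho$, then $\dim\mathcal S(\mathcal B_\theta)\le m$.

*Proof.* For $u\in C_c^\infty$, put $u^\theta=\sum_ne^{i\theta\cdot n}u(\cdot-n)$. Every $U\in\mathcal B_\theta$ has this form, with $u=\beta U$.

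Fix $u_0,\dots,u_m\in C_c^\infty$ and points $y_0,\dots,y_m$. Since $\mathcal Su_\mu(y)=O(e^{-\rho|y|})$, the matrix

$$F_{\mu\nu}(\theta)=\mathcal Su_\mu^\theta(y_\nu)=\sum_{n\in\Lambda}e^{i\theta\cdot n}\,\mathcal Su_\mu(y_\nu-n)$$

is holomorphic for $|\operatorname{Im}\theta|<\rho$. It suffices to show that $\det F\equiv0$.

By (2.1), $\mathcal Su_\mu(y)=\sum_{j,n}A_{\mu j}(n)b_j(y-n)$, where the coefficients $A_{\mu j}(n)$ have polynomial growth. On real $\theta$ we therefore have $F=\tilde A\tilde B$ as distributions, with

$$\tilde A_{\mu j}=\sum_nA_{\mu j}(n)e^{-i\theta\cdot n},\qquad \tilde B_{j\nu}=\sum_nb_j(y_\nu-n)e^{i\theta\cdot n}.$$

The matrix $\tilde B$ is smooth and has size $m\times(m+1)$. Near a point where its rank is maximal, it has a smooth nonvanishing null vector, which $F$ also annihilates. Hence $\det F$ vanishes on an open set of real $\theta$, and so throughout the tube. ∎

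*Proof of Theorem 3.1(b).* Suppose $\rho>\rho_m$. By (2.3), some $\theta$ with $|\operatorname{Im}\theta|<\rho$ lies on $m+1$ cones $V_G$. The corresponding functions $e^{i(\theta-G)\cdot x}$ are linearly independent elements of $\mathcal B_\theta$. They are harmonic, so $\mathcal S$ fixes them. This contradicts Lemma 3.4. ∎

## 4. Superexponential splitting on $d$ lattices

A generic lattice has no $d+1$ points on a ring. We need a quantitative form of this property.

**Definition 4.1.** Let $\gamma_1,\dots,\gamma_d$ be a basis of $\Gamma$. The lattice $\Lambda$ is *Diophantine* if there are $c,\tau>0$ such that

$$\Big|\sum_{i,j}Z_{ij}\,\gamma_i\cdot\gamma_j\Big|\ge c\|Z\|^{-\tau}\tag{4.1}$$

for every nonzero symmetric integer matrix $Z$. The shift $\alpha$ is *Diophantine* if there are $c,\tau>0$ such that

$$|1-t_G|\ge c|G|^{-\tau},\qquad G\in\Gamma\setminus\{0\}.\tag{4.2}$$

By the Borel–Cantelli lemma, these conditions hold for almost every basis and shift. In particular, there are Diophantine lattices arbitrarily close to the cubic one.

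Liouville's inequality gives explicit examples. Condition (4.1) holds if the numbers $\gamma_i\cdot\gamma_j$, $i\le j$, are algebraic and linearly independent over $\mathbb Q$. Condition (4.2) holds if the same is true of $1,\gamma_1\cdot\alpha/2\pi,\dots,\gamma_d\cdot\alpha/2\pi$.

**Theorem 4.2.** Let $s=d/(d-1)$.

(a) Suppose that $\Lambda$ and $\alpha$ are Diophantine, and let $m=d$. There are smooth real windows and constants $C,\kappa>0$ such that (2.4) holds for all $k\in V_0$,

$$|\psi_j(x)|+|\nabla\psi_j(x)|\le Ce^{-\kappa|x|^s},$$

and the residual of (2.2) satisfies

$$|R(x,y)|\le Ce^{-\kappa|x-y|^s},\qquad|x-y|\ge1.\tag{4.3}$$

(b) On any lattice, no mesh kernel with fewer than $d$ channels satisfies (4.3). No mesh kernel, with any number of channels, satisfies (4.3) with $s$ replaced by some $s'>s$.

### 4.1. Finitely many cones

The recursion for $\Psi_{\Gamma_H}$ has about $H^d$ steps. Losing a power of $H$ at each step would cost a logarithm in the exponent. The next lemma shows that most steps lose much less.

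**Lemma 4.3.** Let $\Lambda$ be Diophantine. There are $C_0,\mu\ge1$ with the following property for all $H\ge2$. We have $|\Gamma_H|\le C_0H^d$, and every $A\subset\Gamma_H$ with $n>d$ elements has a subset carrying a polynomial partition with

$$\sum_G|e_G(\theta)|\le\Big(\frac{C_0H^d}{n}\Big)^{\mu}\Big(1+\frac{|\theta|}{H}\Big)^3,\qquad\theta\in\mathbb C^d.$$

*Proof.* We first show that any $d+1$ points of $\Gamma_H$ carry a partition with

$$\sum|e_G|\le H^C(1+|\theta|/H)^3.\tag{4.4}$$

Note that $|q_G|\le(H+|\theta|)^2$, and that constants can be absorbed in powers of $H$.

Suppose the points are affinely independent, and use (3.4) with $\theta_\perp=0$. The volume of a lattice simplex is bounded below, and so is $r_0$. Cramer's rule bounds $\xi_0$ and the coefficients of $\lambda_G$ by $H^C$. This gives (4.4).

Otherwise, let $T$ be a minimal affinely dependent subset. All coefficients $c_G$ of its affine dependence are nonzero. By Cramer's rule they may be taken to be integers of size at most $H^C$. If $n_G\in\mathbb Z^d$ is the coordinate vector of $G$, then

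$$\sigma=\sum_{G\in T}c_G|G|^2=\sum_{i,j}Z_{ij}\,\gamma_i\cdot\gamma_j,\qquad Z=\sum_{G\in T}c_G\,n_Gn_G^{\mathsf T}.$$

We claim that $Z\ne0$. If not, the dependence would annihilate every polynomial of degree at most two. Fix $G_0\in T$. The set $T\setminus\{G_0\}$ is affinely independent and has at least two points. The barycentric coordinates of $G_0$ with respect to it are the nonzero numbers $-c_G/c_{G_0}$. The product of two distinct barycentric coordinate functions thus vanishes on $T\setminus\{G_0\}$ but not at $G_0$, which proves the claim. Now (4.1) gives $|\sigma|\ge H^{-C}$, and Lemma 3.3(i) gives (4.4).

Next, cover $\Gamma_H$ by at most $C_1H^{d-1}$ lines parallel to $\gamma_1$. If $n\le3C_1H^{d-1}$, then $H\le3C_1H^d/n$, and (4.4) is sufficient.

Otherwise, one line contains $\nu\ge n/(C_1H^{d-1})>3$ points of $A$. The first, middle and last of them have arclength positions $\ell_1,\ell_2,\ell_3$ that are at least $c\nu$ apart. The divided difference weights $c_i=\prod_{j\ne i}(\ell_i-\ell_j)^{-1}$ satisfy Lemma 3.3(i) with $\sigma=1$. For this partition,

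$$\sum|e_G|\le C\nu^{-2}(H+|\theta|)^2\le C(H^d/n)^2(1+|\theta|/H)^2.\qquad∎$$

Take $m=d$ and use these partitions in (3.3). By (4.2), the starting symbols (3.2) have norm at most $H^C$. Each factor $C_0H^d/n$ is at least one, and

$$\prod_{n=1}^{|\Gamma_H|}\frac{C_0H^d}{n}=\frac{(C_0H^d)^{|\Gamma_H|}}{|\Gamma_H|!}\le e^{C_0H^d}.$$

Hence, whenever $H\ge2$ and $|\Gamma_H|\ge d$,

$$\|\Psi_{\Gamma_H}(\theta)\|\le\exp\big(CH^d(1+|\theta|/H)\big).\tag{4.5}$$

### 4.2. Passage to all cones

**Lemma 4.4.** For every $C_2>0$ there is a $C_3$ with the following property. For each $H\ge2$, some polynomial $\chi_H$ equals one on every $V_G$ with $H/2<|G|\le H$ and satisfies

$$|\chi_H(\theta)|\le e^{-C_2H^d}\quad\text{for }|\theta|\le H/20,\qquad 
|\chi_H(\theta)|\le e^{C_3H^d(1+|\theta|/H)}\quad\text{for all }\theta.$$

*Proof.* Let $Q=\prod_{H/2<|G|\le H}q_G/|G|^2$, a product of $n\le CH^d$ factors. For $|\theta|\le H/10$, each factor differs from one by at most

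$$2|\theta|/|G|+|\theta|^2/|G|^2<1/2.$$

Expand $1/Q=\sum_kP_k$ in homogeneous polynomials. Cauchy's estimate on complex lines gives $|P_k(\theta)|\le2^n(10|\theta|/H)^k$. Put

$$\chi_H=1-Q\sum_{k\le\nu}P_k .$$

For $|\theta|\le H/20$ we have $|\chi_H|=|Q\sum_{k>\nu}P_k|\le3^n2^{-\nu}$. For all $\theta$,

$$|1-\chi_H|\le(1+2|\theta|/H)^{2n}\,2^n\,(1+10|\theta|/H)^\nu.$$

Take $\nu=\lceil C'H^d\rceil$ with $C'$ sufficiently large. ∎

*Proof of Theorem 4.2(a).* Let $H_l=2^lH_0$, where $H_0\ge2$ and $|\Gamma_{H_0}|\ge d$. Define

$$\Phi_0=\Psi_{\Gamma_{H_0}},\qquad \Phi_l=\Phi_{l-1}+\chi_{H_l}\big(\Psi_{\Gamma_{H_l}}-\Phi_{l-1}\big).$$

Then $\Phi_l$ is exact on $\Gamma_{H_l}$. At an old point $G$, the two symbols in parentheses are both exact. At a new point, $\chi_{H_l}=1$ on $V_G$.

Put $u_l=|\chi_{H_l}|(1+\|\Psi_{\Gamma_{H_l}}\|)$, so that

$$\|\Phi_l-\Phi_{l-1}\|\le u_l(1+\|\Phi_{l-1}\|).$$

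By (4.5), we can choose $C_2$ so that $u_l\le2^{-l}$ whenever $H_l\ge20|\theta|$. The other indices contribute

$$\sum_{H_l<20|\theta|}\log(1+u_l)\le C\sum_{H_l<20|\theta|}\big(H_l^d+H_l^{d-1}|\theta|\big)\le C|\theta|^d.$$

Thus $\Phi_l$ converges locally uniformly to an entire symbol $\Phi$. It is exact on $\Gamma$ and satisfies $\|\Phi(\theta)\|\le Ce^{C|\theta|^d}$.

It remains to produce decay in real directions. By [19, Ch. IV, §§7–8], there are $a,b>0$ and an entire function $g\not\equiv0$ of one variable such that

$$|g(z)|\le C\exp\big(-a|\operatorname{Re}z|^d+b|\operatorname{Im}z|^d\big).$$

For even $d$ one can take $e^{-z^d}$, and for $d=3$ one can take $\operatorname{Ai}(z^2)$. We translate $g$ so that $g(0)\neq0$ and replace it by $g(z)g(-z)/g(0)^2$. After a dilation, $g$ is even, $g(0)=1$, and $a$ is as large as we wish.

The function $g(\sqrt{\theta^2})$ is entire and equals one on $V_0$. If $z^2=\theta^2$, then

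$$(\operatorname{Im}z)^2=\tfrac12\big(|\theta^2|-\operatorname{Re}\theta^2\big)\le|\eta|^2,\qquad(\operatorname{Re}z)^2\ge|\xi|^2-|\eta|^2.$$

The second inequality implies $|\operatorname{Re}z|^d\ge2^{1-d}|\xi|^d-|\eta|^d$. For large $a$, the exact symbol $\Psi=g(\sqrt{\theta^2})\,\Phi$ therefore satisfies

$$\|\Psi(\xi+i\eta)\|\le Ce^{-|\xi|+C|\eta|^d}.$$

Lemma 2.3 now applies for every $\rho>0$, with the same windows. It gives (2.4) on all of $V_0$ and

$$|\psi_j(x)|+|\nabla\psi_j(x)|\le Ce^{C\rho^d-\rho|x|}.$$

Using this with $\rho+1$ in place of $\rho$, we find $\Omega\le Ce^{C\rho^d}$ in Lemma 2.4. So for $\rho\ge\delta>0$ and $r=|x-y|\ge1$,

$$|R(x,y)|\le C_\delta\, r\,e^{C\rho^d-\rho r},$$

where the constant in the exponent does not depend on $\delta$. Fix a small $\delta$. Choosing $\rho=\delta|x|^{1/(d-1)}$ for the windows and $\rho=\delta r^{1/(d-1)}$ for the residual completes the proof. ∎

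**Remark 4.5.** For $d=2$, condition (4.1) is unnecessary. Three affinely dependent points are collinear, and the divided difference already gives (4.4).

The windows also give an analogue, for harmonic functions, of Pólya's theorem on entire functions bounded on a planar lattice (see [14]).

**Corollary 4.6.** In the setting of Theorem 4.2(a), let $f$ be harmonic in $\mathbb R^d$ with $|f(x)|\le C\exp(|x|^{s'})$ for some $0<s'<s$. Then $f(y)=\sum_{z\in X}w_z(y)f(z)$. In particular, if $f$ is bounded on $X$, it is constant.

*Proof.* Replace $k$ by $tk$ in (2.4) and expand in $t$. This proves the formula for the powers $(k\cdot x)^l$, $k\in V_0$, which span the harmonic polynomials. The partial sums of the homogeneous expansion of $f$ at $z$ are bounded by $C\sup_{|x|\le2|z|}|f(x)|$, so dominated convergence applies. The last assertion follows from Liouville's theorem. ∎

### 4.3. Optimality

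*Proof of Theorem 4.2(b).* If $m<d$, any $m+1$ affinely independent points of $\Gamma$ lie on a ring. Hence $\rho_m<\infty$, and Theorem 3.1(b) excludes (4.3).

Now suppose that a kernel with $m$ channels satisfies (4.3) with exponent $s'>s$. For an integer $P$, the smooth $P\Lambda$-periodic functions form a direct sum of $P^d$ spaces $\mathcal B_\theta$ with real $\theta$. By Lemma 3.4, $\mathcal S$ has rank at most $mP^d$ on them.

Choose $\ell=cP$ so that the balls $B_{4\ell}+Pn$, $n\in\Lambda$, are disjoint. For a harmonic polynomial $f$ of degree at most $\nu$, let $U$ be the $P\Lambda$-periodization of $(\phi f)(x/\ell)$. Every $y\in B_\ell$ is at distance at least $\ell$ from the support of $\Delta U$. For large $P$, (2.6) and (3.5) give

$$|\mathcal SU(y)-f(y/\ell)|\le C^{\nu+1}e^{-\kappa\ell^{s'}/2}\sup_{B_1}|f|,\qquad y\in B_\ell.$$

If $\nu=\lfloor c'\ell^{s'}\rfloor$ with $c'$ small, the map $f\mapsto\mathcal SU$ is therefore injective. It follows that $cP^{s'(d-1)}\le mP^d$ for all large $P$, which is impossible. ∎

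## 5. The rank of the far field

We now let the splitting depend on $\epsilon$, and we allow arbitrary separated expansions. The cutoff is normalized to one.

For $h>0$, call a locally bounded Borel kernel $M$ on $\mathbb R^d\times\mathbb R^d$ *admissible* if

$$|M(x,y)-K(x-y)|\le\epsilon\quad\text{for }|x-y|\ge1,\qquad M(x+n,y+n)=M(x,y)\quad\text{for }n\in h\Lambda.$$

For $h=0$, require invariance under all translations. Let $\mathcal N(\epsilon,h)$ be the least $\mathcal N$ for which some admissible kernel is uniformly within $\epsilon$, on $B_4\times B_4$, of a sum $\sum_{j=1}^{\mathcal N}a_j(x)b_j(y)$ with bounded measurable factors.

**Theorem 5.1.** Let $\Lambda$ be Diophantine and $p=\log(1/\epsilon)$. For all sufficiently small $\epsilon$, uniformly in $h\ge0$,

$$\mathcal N(\epsilon,h)\asymp\max\big\{p^{d-1},\ \min\{h^{-d},p^d\}\big\}.$$

The lower bound holds for every lattice. In particular, $\mathcal N(\epsilon,0)\asymp p^d$.

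Thus the order $p^d$ in DMK cannot be lowered by changing the mollifier, the quadrature or the basis. Symmetry costs only a constant factor down to the spacing $h\asymp p^{-(d-1)/d}$, and no further.

We first record how the splitting of Theorem 4.2 scales. For $z\in hX$, put $w^h_z(x)=w_{z/h}(x/h)$. Define $M_h$ by (2.2) with $hX$, $w^h$ and $\mathcal K_h$. We have $K(hu)=h^{2-d}K(u)+\text{const}$, and the windows reproduce constants. The residual is therefore

$$R_h(x,y)=h^{2-d}R(x/h,y/h).\tag{5.1}$$

### 5.1. Upper bounds

Let $h_*=cp^{-1/s}$ with $c$ small, and choose a Diophantine shift. If $0<h'\le h_*$, then (4.3) and (5.1) give $|R_{h'}|\le\epsilon$ for $|x-y|\ge1$. By the decay of the windows, omitting the points $z'\notin B_5$ changes $M_{h'}$ by at most $\epsilon$ on $B_4\times B_4$. What remains has rank $O(h'^{-d})$.

For $h>0$, take $h'=h/\lceil h/h_*\rceil$. Then $h\Lambda\subset h'\Lambda$, and we obtain

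$$\mathcal N(\epsilon,h)\le C\max\{h^{-d},p^{d-1}\}.$$

For the other bound, use Ewald's splitting $M(x,y)=(K*\varphi)(x-y)$, where $\varphi$ is the probability density proportional to $e^{-2p|x|^2}$. By Newton's theorem, $M$ is admissible for small $\epsilon$. The function $K*\varphi$ is entire and is bounded by $e^{Cp}$ on the complex ball of radius $16$. Its Taylor polynomial of degree $O(p)$ is thus accurate to $\epsilon$ on $B_8$. This gives $\mathcal N(\epsilon,h)\le Cp^d$ for every $h\ge0$.

### 5.2. Lower bounds

Let $M$ be admissible, with an approximation of rank $\mathcal N$. We may set $M(x,y)=K(x-y)$ for $|x-y|\ge1$, at the cost of doubling the approximation error.

For a harmonic polynomial $f$ of degree at most $\nu$ and $y\in B_1$,

$$f(y)=-\int\Delta(\phi f)(x)M(x,y)\,dx.$$

If the space of these polynomials has dimension greater than $\mathcal N$, some $f\ne0$ has $\int\Delta(\phi f)a_j=0$ for all $j$. Then (2.6) gives $1\le C^{\nu+1}\epsilon$. This fails for $\nu=\lfloor cp\rfloor$, so $\mathcal N\ge cp^{d-1}$.

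It remains to prove that $\mathcal N\ge ch^{-d}$ for $1/p\le h\le h_0$, where $h_0$ is a small constant. Larger values of $h$ are covered by the preceding bound. If $0\le h<1/p$, then $M$ is also invariant under $h'\Lambda$ for some $h'\in[1/p,2/p]$.

*Reduction to a lattice convolution.* Choose $h_0$ so that $\beta_h=\beta(\cdot/h)$ is supported in $B_{1/2}$. By invariance, we can define $g$ on $h\Lambda$ by

$$g(n-n')=-\int\Delta\beta_h(x-n)\,M(x,n')\,dx .$$

Since $K$ is harmonic away from the origin, $g(n)=0$ for $|n|\ge2$. Since $\sum_{|n|<2}\beta_h(x-n)=1$ on $B_{3/2}$, we may replace $M$ by $K$ when summing over $n$. This gives $\sum g(n)=1$.

Let $Y=h\Lambda\cap B_1$. Convolution with $g$ maps $\ell^2(Y)$ to sequences supported in $B_3$. Its matrix has $O(h^{-d})$ rows and columns, and is entrywise within $C\epsilon$ of a matrix of rank at most $\mathcal N$. Hence there is a subspace $W\subset\ell^2(Y)$ of codimension at most $\mathcal N$ with

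$$\|g*u\|\le C\epsilon p^d\|u\|,\qquad u\in W.\tag{5.2}$$

*Size of the Fourier series.* Let $\xi_0$ maximize the modulus of $\hat g(\xi)=\sum g(n)e^{-i\xi\cdot n}$, so that $|\hat g(\xi_0)|\ge1$. For a unit vector $e$, put $F(t)=\hat g(\xi_0+te)/\hat g(\xi_0)$. This function has exponential type at most two and is bounded by one on $\mathbb R$. Therefore $|F(t)|\le e^{2|t|}$ on $\mathbb C$.

We use Cartan's estimate [20, Ch. I, Theorem 11]. If $F$ is entire and $F(0)=1$, then

$$\log|F(t)|\ge-C\log\max_{|z|\le6a}|F(z)|$$

for $|t|\le a$, outside discs whose radii sum to at most $a/8$. Here $C$ is absolute. In our case $|F|\ge e^{-Ca}$ on a subset of $[a/2,a]$ of length at least $a/4$.

Take $a=\delta/h\le\delta p$, where $\delta$ is so small that $C\delta\le1/2$ and $B_\delta$ injects into $\mathbb R^d/\Gamma$. Integrating over $e$ shows that the set $\Sigma=\{|\hat g|\ge\sqrt\epsilon\}$ occupies at least a fixed fraction of the torus $\mathbb R^d/h^{-1}\Gamma$.

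*A trace estimate.* This last step is in the spirit of Landau [21]. Let $\Pi$ be the Fourier projection onto $\Sigma$ in $\ell^2(h\Lambda)$. For every orthonormal basis $(u_i)$ of $\ell^2(Y)$, the sum $\sum\|\Pi u_i\|^2$ equals $|Y|$ times that fraction. It is thus at least $ch^{-d}$.

Choose the basis so that all but at most $\mathcal N$ of its elements lie in $W$. For these, (5.2) gives

$$\|\Pi u_i\|^2\le\epsilon^{-1}\|g*u_i\|^2\le C\epsilon p^{2d}.$$

Hence $ch^{-d}\le\mathcal N+C\epsilon p^{3d}$. The last term tends to zero with $\epsilon$, which completes the proof of Theorem 5.1. ∎

## 6. A multilevel splitting

We combine the windows of Theorem 4.2(a) with the coarse-grid correction of [11] to obtain a telescoping sum like that of DMK.

Fix an integer $b\ge2$, and put $h_l=b^{-l}$ and $X_l=h_lX$ for $0\le l\le L$. Define

$$I_lf(x)=\sum_{z\in X_l}w^{h_l}_z(x)f(z),\qquad J_l=I_LI_{L-1}\cdots I_l .$$

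The superscript $\otimes2$ indicates that an operator acts on both variables of a kernel. On $X_{l+1}\times X_{l+1}$, define the difference kernel

$$D_l(z,z')=\mathcal K_{h_{l+1}}(z-z')-M_{h_l}(z,z').$$

**Theorem 6.1.** In the setting of Theorem 4.2(a), we have for $x\ne y$

$$K(x-y)=\Big(J_0^{\otimes2}\mathcal K_1+\sum_{l=0}^{L-1}J_{l+1}^{\otimes2}D_l+R_{h_L}\Big)(x,y).\tag{6.1}$$

Each $D_l$ is invariant under $h_l\Lambda$ and satisfies

$$|D_l(z,z')|\le C_b\,h_l^{2-d}\exp\big(-\kappa(|z-z'|/h_l)^s\big).$$

There is a $b_0$, depending only on the mesh and the windows, such that for $b\ge b_0$ the operators $J_l$ are bounded in the maximum norm, uniformly in $l$ and $L$.

*Proof.* Since $M_{h_l}=I_l^{\otimes2}\mathcal K_{h_l}$, we have

$$J_{l+1}^{\otimes2}D_l=J_{l+1}^{\otimes2}\mathcal K_{h_{l+1}}-J_l^{\otimes2}\mathcal K_{h_l}.$$

Summing over $l$ gives (6.1).

By scaling, it suffices to bound $D_0$. For $|z-z'|\ge1$ it equals $R(z,z')$, and (4.3) applies. Modulo $\Lambda$, there are only finitely many other pairs.

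The decay of the windows and the identities $\sum w_z=1$ and $\sum\nabla w_z=0$ give a constant $C_4$ such that

$$\|I_lf\|_\infty+h_l\operatorname{Lip}(I_lf)\le C_4\|f\|_\infty,\qquad 
h_l^{-1}\|I_lf-f\|_\infty+\operatorname{Lip}(I_lf)\le C_4\operatorname{Lip}f .$$

For $f_j=I_{l+j}\cdots I_lf$, these imply $\operatorname{Lip}f_j\le C_4^{j+1}h_l^{-1}\|f\|_\infty$ and

$$\|f_{j+1}-f_j\|_\infty\le C_4(C_4/b)^{j+1}\|f\|_\infty .$$

If $b\ge2C_4$, summation gives $\|J_l\|\le2C_4$. ∎

**Remark 6.2.** Truncate $I_l$ and $D_l$ at distance $Ph_l$, with $P=\lceil Cp^{1/s}\rceil$. This changes $I_l$ by at most $\epsilon$ in norm and the entries of $D_l$ by at most $\epsilon h_l^{2-d}$. Take as boxes the cells of $P'h_l\Lambda$, where $P'$ is a suitable fixed multiple of $P$. As in DMK, only adjacent boxes interact.

A box now holds $O(p^{d-1})$ mesh charges. The mesh-to-mesh operators are block convolutions with blocks of fixed size. Once their entries are tabulated, zero-padded FFTs apply them in $O(p^{d-1}\log p)$ operations per box. The same count is known for FMM translations that apply the FFT to expansion coefficients (see [22]). Here the FFT acts on mesh charges. By Theorem 6.1, for $b\ge b_0$ the untruncated transfers increase the total absolute charge by at most a fixed factor.

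## 7. Conclusions

For the Laplace kernel, the extra factor $\log(1/\epsilon)$ in the rank of DMK comes from continuous translation invariance. Convolution structure on a mesh does not require it. Three interlaced copies of a Diophantine lattice in $\mathbb R^3$ attain the rank of the FMM with a single set of windows, independent of the precision. The arithmetic of the lattice matters: on any fixed number of cubic meshes, the residual of a fixed splitting decays at most exponentially.

These are results on approximation and rank, and we have done no numerical experiments. The proofs give no useful values for $\kappa$, $C$ or $b_0$, so they do not identify the precision at which the new splitting would overtake the prolate one. We have given no fast method for evaluating the windows. The residual depends on both particle positions, so it would have to be precomputed or handled by a local correction as in [12]. For these reasons we claim no improvement in the total operation count of a particle simulation.

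The construction uses the differential equation in an essential way, and it does not extend as it stands to the general kernels treated by DMK. For the Laplace kernel, the main remaining problem is to find the best constant $\kappa$ for a given density of mesh points.
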